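# A Short Convergence Proof for Sensitivity-Based Distributed Optimal Control With Fixed-Point Iterations

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pierer von Esch, Völz, and Graichen showed that their sensitivity-based algorithm for distributed optimal control problems (OCPs) contracts on short horizons, even if each local OCP receives only finitely many fixed-point iterations. This article gives a simpler proof in the same setting: input- and neighbor-affine dynamics, quadratic control costs, box constraints, and the local Lipschitz estimates on which the original proof relies. The proof bounds the diameter of each agent's inner iterates. It needs neither Gronwall's inequality nor a convergence theorem for the inner loop, and it yields a closed-form horizon bound that does not depend on the number of inner iterations. An example shows that the Lipschitz estimates cannot be dropped.**

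***Index Terms*—Convergence analysis, distributed optimal control, fixed-point iteration, multi-agent systems.**

## I. Introduction

Distributed model predictive control requires a network of agents to solve a coupled OCP by local computations. In sensitivity-based methods, each agent adds to its own cost a linearization of its effect on the neighbors [2], [3]. The scheme in [1] combines this idea with the forward–backward iteration of [4], which is stopped after $r$ steps before the agents communicate. The main result [1, Th. 2] states that, for a sufficiently short horizon, the resulting two-level iteration contracts and leads to the first-order optimality conditions of the central OCP.

The proof in [1] first establishes boundedness and contraction of the inner loop by Gronwall estimates. Further Gronwall estimates compare successive outer iterations, and geometric sums over the inner loop connect the two levels. The related analyses [5], [6] concern exactly solved local OCPs. Short-horizon convergence of centralized forward–backward sweeps is shown in [4], [7], [8], where there is only one level of iteration. For linear equations, convergence of two-level methods with any number of inner steps is a classical subject [9].

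This article replaces the chain of estimates in [1] by one lemma and two inequalities. The inner iterates of an agent have a diameter that is controlled by their first step, and the first step of the next outer iteration is small compared with the diameters in the agent's neighborhood. The bound on the diameter is borrowed from Ćirić's treatment of orbits of quasi-contractions [10]. The algorithm and the theorem are due to [1]. The contribution here is the proof, together with the explicit constants it produces. It assumes the same local Lipschitz properties as the proof in [1], and the only result used beyond elementary calculus is the Picard–Lindelöf theorem.

Section II describes the problem. Section III recalls the algorithm, proves the theorem, and extends the proof to input couplings. Two examples in Section IV clarify the relation to [1], and Section V closes the article.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. A pair $z=(x,\lambda)$ is measured by $|z|:=\max\{\|x\|,\|\lambda\|\}$. For trajectories, $\|\cdot\|_\infty$ is the maximum of the respective norm over $[0,T]$. A set as a subscript denotes stacking, and vector inequalities are meant entrywise.

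## II. Problem Statement

The agents $i\in\mathcal V=\{1,\dots,N\}$ form an undirected graph with adjacency matrix $A$, neighborhoods $\mathcal N_i$, and closed neighborhoods $\bar{\mathcal N}_i:=\mathcal N_i\cup\{i\}$. One-sided couplings are covered by setting the reverse coupling functions to zero. Agent $i$ has the dynamics and running cost

$$
\begin{aligned}
f_i(x_i,u_i,x_{\mathcal N_i})&:=f_{ii}(x_i)+B_i(x_i)u_i+\sum_{s\in\mathcal N_i}f_{is}(x_i,x_s),\\
l_i(x_i,u_i,x_{\mathcal N_i})&:=l_{ii}(x_i)+\tfrac12\bar u_i^\top R_i\bar u_i+\sum_{s\in\mathcal N_i}l_{is}(x_i,x_s),
\end{aligned}\tag{1}
$$

where $\bar u_i=u_i-u_{i,\mathrm{ref}}$ and $R_i$ is diagonal and positive definite. With terminal costs $V_i$ and compact boxes $U_i$, the central OCP is

$$
\min_u\ \sum_{i\in\mathcal V}\Big(V_i(x_i(T))+\int_0^T l_i\,\mathrm dt\Big)\quad\text{s.t.}\quad \dot x_i=f_i,\quad x_i(0)=x_{i,0},\quad u_i(t)\in U_i. \tag{2}
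$$

All functions in (1) and (2) are continuously differentiable.

For the Hamiltonian $\mathcal H:=\sum_i(l_i+\lambda_i^\top f_i)$, the first-order optimality conditions of (2) are

$$
\dot x_i=f_i,\qquad \dot\lambda_i=-\partial_{x_i}\mathcal H,\qquad u(t)\text{ minimizes }\mathcal H\text{ over }\textstyle\prod_iU_i, \tag{3a}
$$

$$
x_i(0)=x_{i,0},\qquad \lambda_i(T)=\partial V_i(x_i(T)). \tag{3b}
$$

The minimization separates into scalar strictly convex problems and is solved by the projection

$$
u_i=h_i(x_i,\lambda_i):=\operatorname{proj}_{U_i}\big(u_{i,\mathrm{ref}}-R_i^{-1}B_i(x_i)^\top\lambda_i\big). \tag{4}
$$

Moreover, with the sensitivities $g_{si}(x_s,x_i,\lambda_s):=\partial_{x_i}\big(l_{si}(x_s,x_i)+\lambda_s^\top f_{si}(x_s,x_i)\big)$,

$$
\partial_{x_i}\mathcal H=\partial_{x_i}(l_i+\lambda_i^\top f_i)+\sum_{s\in\mathcal N_i}g_{si}(x_s,x_i,\lambda_s). \tag{5}
$$

## III. Distributed Sensitivity-Based Solution

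### A. Algorithm

The scheme of [1] evaluates the neighbors' states and the sensitivities at the previous outer iterate. Its right-hand sides are

$$
\begin{aligned}
F_i(x_i,\lambda_i,x_{\mathcal N_i})&:=f_i(x_i,h_i(x_i,\lambda_i),x_{\mathcal N_i}),\\
H_i(x_i,\lambda_i,y_i,x_{\mathcal N_i},\lambda_{\mathcal N_i})&:=-\partial_{x_i}(l_i+\lambda_i^\top f_i)\big|_{u_i=h_i(x_i,\lambda_i)}-\sum_{s\in\mathcal N_i}g_{si}(x_s,y_i,\lambda_s).
\end{aligned}\tag{6}
$$

Write $z_i=(x_i,\lambda_i)$ and fix $r\ge1$.

**Algorithm 1** ([1, Algorithms 1 and 2]). Start from the constant trajectories $z_i^0:=(x_{i,0},\partial V_i(x_{i,0}))$. For $k=1,2,\dots$, every agent does the following.

1. Set $z_i^{0|k}:=z_i^{k-1}$.
2. For $j=1,\dots,r$, integrate (7a) forward and then (7b) backward, subject to (3b):

$$
\dot x_i^{j|k}=F_i\big(x_i^{j|k},\lambda_i^{j-1|k},x_{\mathcal N_i}^{k-1}\big), \tag{7a}
$$

$$
\dot\lambda_i^{j|k}=H_i\big(x_i^{j|k},\lambda_i^{j|k},x_i^{k-1},x_{\mathcal N_i}^{k-1},\lambda_{\mathcal N_i}^{k-1}\big). \tag{7b}
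$$

3. Set $z_i^k:=z_i^{r|k}$ and $u_i^k:=h_i(z_i^k)$, and send both to the neighbors.

Let $G_i$ collect the two right-hand sides, so that (7) reads

$$
\dot z_i^{j|k}=G_i\big(z_i^{j|k},\,z_i^{j-1|k},\,z^{k-1}_{\bar{\mathcal N}_i}\big). \tag{8}
$$

By (4)–(6), the conditions (3a) are equivalent to

$$
\dot z_i=G_i(z_i,z_i,z_{\bar{\mathcal N}_i}),\qquad u_i=h_i(z_i),\qquad i\in\mathcal V. \tag{9}
$$

### B. Properties of a Single Sweep

*Assumption 1:* For some $\rho>0$, each $G_i$ is Lipschitz continuous when its arguments range over the respective balls $\mathcal B_s:=\{z:|z-z_s^0|\le\rho\}$, and $\partial V_i$ is Lipschitz continuous on the closed $\rho$-ball around $x_{i,0}$.

These are the estimates [1, (16)–(18)] in the form in which they are applied there. They hold if the problem data have locally Lipschitz first derivatives, in particular for $C^2$ data. In [1] they are inferred from continuous differentiability, but Example 1 below shows that the theorem fails under that hypothesis alone.

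Let $L_V$ be a common Lipschitz constant of the $\partial V_i$. Choose $L,M>0$ such that, on the balls, $|G_i|\le M$ and

$$
|G_i(a,b,c)-G_i(a',b',c')|\le L\max\Big\{|a-a'|,\ |b-b'|,\ \sum_{s\in\bar{\mathcal N}_i}|c_s-c_s'|\Big\}. \tag{10}
$$

Put $\theta:=(1+L_V)LT$. Given continuous trajectories $b,c$ with values in the balls, a *sweep with data* $(b,c)$ is a solution of $\dot z=G_i(z,b,c)$ on $[0,T]$ that satisfies (3b).

*Lemma 1:* Let Assumption 1 hold and $(1+L_V)MT<\rho$. Then all data $(b,c)$ determine a unique sweep, which takes values in $\mathcal B_i$. Two sweeps $z,z'$ with data $(b,c)$ and $(b',c')$ satisfy

$$
\|z-z'\|_\infty\le\theta\max\Big\{\|z-z'\|_\infty,\ \|b-b'\|_\infty,\ \sum_{s\in\bar{\mathcal N}_i}\|c_s-c_s'\|_\infty\Big\}. \tag{11}
$$

*Proof:* The equation for $x$ does not contain the unknown $\lambda$, so a sweep consists of two consecutive initial value problems. Inside the ball, both have speed at most $M$. Hence $x$ stays within $MT$ of $x_{i,0}$. The adjoint starts at time $T$ within $L_VMT$ of $\partial V_i(x_{i,0})$ and moves by at most $MT$. Neither reaches distance $\rho$, so the Picard–Lindelöf theorem gives unique solutions on all of $[0,T]$.

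Now let $\eta:=\|\dot z-\dot z'\|_\infty$. Integrating from $0$ gives $\|x-x'\|_\infty\le T\eta$. Integrating from $T$ then gives $\|\lambda-\lambda'\|_\infty\le L_VT\eta+T\eta$. Bounding $\eta$ by (10) yields (11). ∎

### C. Convergence Properties of the Algorithm

As in [1, (22)], progress is measured by the first step of the next outer iteration:

$$
(\Delta x_i^k,\Delta\lambda_i^k):=z_i^{1|k+1}-z_i^k,\qquad e^k:=\begin{bmatrix}\|\Delta x_i^k\|_\infty\\ \|\Delta\lambda_i^k\|_\infty\end{bmatrix}_{\mathcal V}\in\mathbb R^{2N},\qquad k\ge0.
$$

Let $J$ be the $2\times2$ matrix of ones and $\otimes$ the Kronecker product.

*Theorem 1 (cf. [1, Th. 2]):* Let Assumption 1 hold and

$$
0<T<\hat T:=\frac1{1+L_V}\min\Big\{\frac\rho M,\ \frac1{L(3+2\|A\|)}\Big\}. \tag{12}
$$

Then, for every $r\ge1$, Algorithm 1 is well defined and

$$
e^k\le Pe^{k-1}\quad(k\ge1),\qquad P:=\frac{\theta}{1-\theta}\,(I+A)\otimes J, \tag{13}
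$$

with $q:=\|P\|\in(0,1)$. The iterates $(x_i^k,u_i^k,\lambda_i^k)$ are bounded and converge uniformly to a solution of the first-order optimality conditions (3).

*Proof:* By (12), $\theta(3+2\|A\|)<1$. Thus $\theta<1$ and $0<q\le2\theta(1+\|A\|)/(1-\theta)<1$. By Lemma 1 and induction, all $z_i^{j|k}$ exist and take values in $\mathcal B_i$. Also $u_i^k(t)\in U_i$, so the iterates are bounded. Define the step lengths and the diameters

$$
\delta_i^k:=\|z_i^{1|k+1}-z_i^k\|_\infty,\qquad D_i^k:=\max_{0\le j,j'\le r}\|z_i^{j|k}-z_i^{j'|k}\|_\infty.
$$

*Step 1: The first step bounds the diameter.* The sweeps $z_i^{1|k},\dots,z_i^{r|k}$ share the same $c$, and their data $b$ are among $z_i^{0|k},\dots,z_i^{r|k}$. By (11), any two of these sweeps are at most $\theta D_i^k$ apart. The remaining trajectory $z_i^{0|k}$ has distance $\delta_i^{k-1}$ from $z_i^{1|k}$. Therefore

$$
D_i^k\le\delta_i^{k-1}+\theta D_i^k,\qquad\text{i.e.,}\qquad D_i^k\le\frac{\delta_i^{k-1}}{1-\theta}. \tag{14}
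$$

*Step 2: The diameters bound the next step.* The sweeps $z_i^{1|k+1}$ and $z_i^{r|k}$ have the data $(z_i^{r|k},z^{r|k}_{\bar{\mathcal N}_i})$ and $(z_i^{r-1|k},z^{0|k}_{\bar{\mathcal N}_i})$, respectively. Hence (11) gives $\delta_i^k\le\theta\max\{\delta_i^k,\sum_{s\in\bar{\mathcal N}_i}D_s^k\}$. Since $\theta<1$, this and (14) imply

$$
\delta_i^k\le\theta\sum_{s\in\bar{\mathcal N}_i}D_s^k\le\frac\theta{1-\theta}\sum_{s\in\bar{\mathcal N}_i}\delta_s^{k-1}. \tag{15}
$$

Each $\delta_i^k$ is the larger of the two entries of $e^k$ that belong to agent $i$, and so is at most their sum. Thus (15) implies (13).

*Step 3: Passage to the limit.* By (13), $\|e^k\|\le q^k\|e^0\|$, so (14) gives $\sum_kD_i^k<\infty$. Both $\|z_i^k-z_i^{k-1}\|_\infty$ and $\|z_i^k-z_i^{r-1|k}\|_\infty$ are at most $D_i^k$. Consequently, $z_i^k$ and $z_i^{r-1|k}$ converge uniformly to a common limit $z_i^*$, and $u_i^k\to h_i(z_i^*)$ uniformly. By (8) with $j=r$ and (10), the derivatives $\dot z_i^k$ converge uniformly to $G_i(z_i^*,z_i^*,z^*_{\bar{\mathcal N}_i})$. The limit therefore satisfies (9), which is (3a), and it inherits (3b). ∎

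*Remark 1:* The statement in [1] also places $\hat T$ below a horizon $\bar T$ for which the inner loop contracts. This property was not needed above, but it does hold for $T<\hat T$. Let $\alpha_j$ and $\beta_j$ be the norms of $x_i^{j|k}-x_i^{j-1|k}$ and $\lambda_i^{j|k}-\lambda_i^{j-1|k}$. For $j\ge2$, integrating (7) as in Lemma 1 gives

$$
\alpha_j\le LT\max\{\alpha_j,\beta_{j-1}\},\qquad \beta_j\le L_V\alpha_j+LT(\alpha_j+\beta_j).
$$

As $LT<1/3$, it follows that $\alpha_j\le LT\beta_{j-1}$ and $\beta_j\le\frac32(1+L_V)\alpha_j$. Hence $\beta_j\le p\beta_{j-1}$ and $\alpha_{j+1}\le p\alpha_j$ for $j\ge2$, with $p=3\theta/2<1$.

*Remark 2:* Neither $\hat T$ nor $P$ depends on $r$. The proof is unchanged if every agent chooses its own finite number $r\ge1$ of sweeps in every outer iteration.

### D. Extension to Input Couplings

The same argument covers [1, Th. 3]. Add $\sum_{s\in\mathcal N_i}B_{is}(x_i)u_s$ to $f_i$, with continuously differentiable $B_{is}$. The minimizer of the central Hamiltonian becomes

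$$
h_i(z_i,z_{\mathcal N_i}):=\operatorname{proj}_{U_i}\Big(u_{i,\mathrm{ref}}-R_i^{-1}\Big[B_i(x_i)^\top\lambda_i+\sum_{s\in\mathcal N_i}B_{si}(x_s)^\top\lambda_s\Big]\Big).
$$

On the balls, $h_i$ is Lipschitz continuous with respect to $\sum_{s\in\bar{\mathcal N}_i}|z_s-z_s'|$, with some constant $L_h$.

In iteration $k$, agent $i$ uses $h_i(\cdot,z^{k-1}_{\mathcal N_i})$ in (6), freezes the neighbors' controls at $v=u^{k-1}_{\mathcal N_i}$, and returns $u_i^k=h_i(z_i^k,z^{k-1}_{\mathcal N_i})$. The initial controls $u_i^0$ are continuous with values in $U_i$. Thus $G_i$ has the additional argument $v$. Assumption 1 is understood to include $v_s\in U_s$, with the additional entry $\sum_{s\in\mathcal N_i}\|v_s-v_s'\|$ in the maximum in (10).

*Theorem 2 (cf. [1, Th. 3]):* Under this form of Assumption 1, for all sufficiently small $T>0$ and all $r\ge1$,

$$
e^k\le P_1e^{k-1}+P_2e^{k-2}\qquad(k\ge2), \tag{16}
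$$

where

$$
P_1:=\frac\theta{1-\theta}\big(I+(1+L_h)A\big)\otimes J,\qquad P_2:=\frac{\theta L_h}{1-\theta}\,A^2\otimes J,
$$

and $q:=\|P_1\|+\|P_2\|\in(0,1)$. The iterates are bounded and converge uniformly to a solution of the first-order optimality conditions of the input-coupled OCP.

*Proof:* Lemma 1 holds with the additional entry in (11). Step 1 is unaffected because $v$ is fixed during the inner loop. In Step 2, the middle expression in (15) gains the term $\theta\sum_{s\in\mathcal N_i}\|u_s^k-u_s^{k-1}\|_\infty$. For $k\ge2$,

$$
\|u_s^k-u_s^{k-1}\|_\infty\le L_h\Big(D_s^k+\sum_{s'\in\mathcal N_s}D_{s'}^{k-1}\Big).
$$

Inserting (14) gives (16). Since $q=O(T)$, we have $q<1$ for small $T$. Then $\|e^k\|\le q\max\{\|e^{k-1}\|,\|e^{k-2}\|\}$, so $\|e^k\|=O(q^{k/2})$. As in Step 3, $z^k$, $u^k$, and $\dot z^k$ converge uniformly. The limit satisfies $u_i^*=h_i(z_i^*,z^*_{\mathcal N_i})$, $\dot z_i^*=G_i(z_i^*,z_i^*,z^*_{\bar{\mathcal N}_i},u^*_{\mathcal N_i})$, and (3b). Because (5) remains valid, these are the central optimality conditions. ∎

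## IV. Evaluation

Two analytic examples explain where the formulation above differs from [1]. Both have a single agent with $U=[-1,1]$ and $l=u^2/2$. The sweeps then form a single sequence, indexed by $n$, and $z^k$ is its member $n=kr$.

*Example 1 (Continuous differentiability is not enough):* Let $x=(\xi,w)$ with $\dot\xi=1$, $\dot w=\xi+u$, and $x(0)=0$, and let $V=\frac34|w|^{4/3}$. All data are $C^1$. In sweep $n$, the adjoint of $w$ is a constant $\mu_n$, and

$$
\mu_0=0,\qquad \mu_n=\sqrt[3]{T^2/2-T\operatorname{proj}_U(\mu_{n-1})}.
$$

Let $0<T\le1/2$, so that $\mu_1=\sqrt[3]{T^2/2}\ge T$. If $|\mu_{n-1}|\ge T$, the radicand has the sign opposite to $\mu_{n-1}$ and modulus at least $T^2/2$, whence $|\mu_n|\ge T$. The signs therefore alternate, and $\|\Delta\lambda^k\|_\infty\ge2T$ for all $k\ge1$ and all $r$. No matrix with $\|P\|<1$ can satisfy $e^k\le Pe^{k-1}$, however short the horizon.

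*Example 2 (The iteration matrix):* The matrix in (13) differs from the one constructed in [1, (31)]. The estimate [1, (24)] evaluates the dynamics of $x_i^{r|k}$ at $\lambda_i^{r|k}$, whereas the algorithm uses $\lambda_i^{r-1|k}$. As a result, that matrix would force $\Delta x^k=0$ for $k\ge1$ when $A=0$.

To see that this is too strong, take $\dot x=u$, $x(0)=1/2$, $V=x^2/2$, and $T<1$. In sweep $n$, the constant adjoint $\lambda_n$ equals the terminal state, with $\lambda_0=1/2$ and $\lambda_n=1/2-T\lambda_{n-1}$. Hence $\|\Delta x^k\|_\infty\ge T^{kr+1}/2>0$. The statement of [1, Th. 2] only asserts that a suitable $P$ exists and is not affected. In the present proof, the missing difference $\lambda_i^{r|k}-\lambda_i^{r-1|k}$ is covered by the diameter $D_i^k$.

## V. Conclusion

Under the local Lipschitz estimates used in [1] and for short horizons, the convergence theorem of [1] follows from a single comparison of sweeps. Applied within an outer iteration, this comparison bounds the diameter of the inner iterates. Applied across two outer iterations, it gives the contraction. The resulting horizon bound (12) is explicit and independent of the number of sweeps. It is a sufficient condition and is not claimed to be sharp.
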